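# A Cascade Theorem for Stable Inversion of Discontinuous Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable inversion generates feedforward inputs for non-minimum phase systems by solving a two-point boundary value problem for the inverse model. For discontinuous piecewise affine (PWA) models, existing methods require one change of basis to decouple the stable and unstable modes, and require switching to depend on only one of the two groups. This article determines what structure is actually needed for unique inversion. The setting is the finite-horizon problem for an explicit, time-invariant PWA inverse with any polyhedral partition and arbitrary additive forcing. It is assumed that the rest location is hyperbolic, that prescribed switching sequences give nonsingular linear problems, and that the dynamics through which switching acts on itself are nonsingular. The main result is an equivalence. The problem has exactly one solution for every horizon, almost all data, and all small gain and time-varying bias errors in the switching sensor if and only if the inverse is a cascade. Each block of the cascade is propagated forward, is propagated backward through an invertible step, or is linear once the earlier blocks are known. The inverse is then computable in time linear in the horizon. Without sensor errors, continuous blocks are shown to be the only further possibility in two cases: one switching hyperplane, and constant jumps whose common amplitude ranges over an interval.

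## I. Introduction

This article shows that alternating forward and backward propagation, so far a technique for special piecewise affine (PWA) systems, reaches every robustly unique stable inverse of a nondegenerate PWA system. This section introduces the problem, reviews earlier work, and lists the contributions.

A PWA system divides its state space into polyhedral locations, each with its own affine dynamics [1], [2]. The dynamics may jump between locations, as happens with relays, Coulomb friction, quantizers, and switched gains.

Feedforward control applies a model's inverse to a reference. When the inverse is unstable, stable inversion [3] prescribes its stable modes at the initial time and its unstable modes at the final time. For a PWA model this is circular. The location at one time depends on the state, while the state depends on both earlier and later locations.

The closest prior art is the work of Spiegel, Strijbosch, de Rozario, Oomen, and Barton [1], who derive explicit PWA inverses and break the circle with two hypotheses. First, one similarity transform must decouple the stable and unstable modes of all locations. Second, switching must depend only on the stable modes, or only on the unstable modes. One sweep through time then fixes the locations, and a second computes the remaining modes. These conditions are sufficient, and [1] does not determine whether they reflect the method or the problem. Recent results on periodic linear systems [4] and robustly invertible nonlinear models [5] do not address this question.

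Related static questions have been studied elsewhere. In econometrics, unique solvability of simultaneous equations with discrete variables is known to force a recursive structure in several models [6]–[8]. For general networks of discrete variables it does not [9], although certain cycles of influence are excluded [10]. These works do not describe the state-space structure of a boundary value problem with a growing horizon and switching matrices.

The present work supplies this description for the finite-horizon problem with additive forcing. Under the nondegeneracy assumptions (A1)–(A3) of Section II, it contributes

- **(C1)** an obstruction to unique inversion, the *mixed switching loop*, which is detected by linear algebra;
- **(C2)** a necessary and sufficient cascade condition for unique inversion to persist under small errors in the switching sensor, for any partition;
- **(C3)** a necessary cascade condition without sensor errors, for one hyperplane or for constant jumps of variable amplitude; and
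- **(C4)** exact examples of the obstruction and of the need for (A3).

There are two main difficulties. Data that one switching sequence fails to cover might be covered by a very different sequence. Moreover, the influence of one switching event on another depends on the whole sequence.

Section II defines the problem. Section III develops (C1), and Section IV proves (C2) and (C3). Section V gives (C4), and Section VI concludes.

## II. System Definition

**Definition 1 (PWA Inverse).** Finitely many hyperplanes cut $\mathbb R^n$ into open convex cells $Q_q$, called locations. The inverse system is

$$x_{k+1}=A_qx_k+B_qr_k+F_q+w_k\qquad\text{for }\ \gamma x_k+b_k\in Q_q. \tag{1}$$

Here $r_k$ is the previewed reference and $w_k\in\mathbb R^n$ is a known additive forcing. The gain $\gamma>0$ and the biases $b_k\in\mathbb R^n$ are the *sensor errors*, with nominal values $\gamma=1$, $b_k=0$. Write $M_q=[A_q,B_q,F_q]$, and write $q(y)$ for the location containing $y$.

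Several locations may carry the same $M_q$, so every finite polyhedral partition is covered. The explicit inverses of [1] have this form when their matrices are constant, and $w_k$ is a time-varying offset of the kind admitted there. The feedforward input is a PWA function of $(x_k,r_k)$ and plays no further role. Sensor errors are treated as part of the model: they dilate and translate the partition.

One location is designated the rest location, with state matrix $A_*$.

- **(A1)** $A_*$ has no eigenvalue on the unit circle.

Let $E^s$ and $E^u$ be its stable and unstable subspaces.

**Definition 2 (Stable Inversion Problem).** Given a horizon $N\ge1$ and data $\omega=(\xi,r,w)$ with $\xi\in E^s$, find $x_0,\dots,x_N$ satisfying (1) for $0\le k<N$ and

$$x_0\in\xi+E^u,\qquad x_N\in E^s. \tag{2}$$

With $\xi=0$, these are the boundary conditions implemented in [1, Sec. IV-B].

A *word* $\alpha$ is a finite, possibly empty, sequence of locations. The product of its state matrices, in order of application, is $A_\alpha$.

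- **(A2)** $A_\alpha z\notin E^s$ for every word $\alpha$ and every nonzero $z\in E^u$.

For a prescribed location sequence $\theta$, equations (1)–(2) define an affine map $\Lambda_\theta$ from $(x_0,\dots,x_N,r)$, with $x_N\in E^s$, to $\omega$. The two spaces have equal dimension, and (A2) says that every $\Lambda_\theta$ is invertible. Each $\theta$ thus has one *candidate* trajectory $x^\theta(\omega)$. The values $x_0^\theta,\dots,x_{N-1}^\theta$ and $r$ can be assigned freely by choosing $\omega$.

Define the Green's matrices $G^\theta_{kj}=\partial x_k^\theta/\partial w_j$. Treating a change of location as extra forcing gives, for any two sequences,

$$x_k^\eta-x_k^\theta=\sum_j G^\theta_{kj}\,(M_{\eta_j}-M_{\theta_j})(x_j^\eta,r_j,1). \tag{3}$$

**Definition 3 (Unique Solvability).** Let $\nu(\omega)$ count the sequences $\theta$ that are *consistent*, meaning that $\gamma x_k^\theta+b_k\in Q_{\theta_k}$ for all $k<N$. The problem is *uniquely solvable* if $\nu=1$ almost everywhere.

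Outside finitely many hyperplanes of data, no candidate touches a switching surface. There $\nu$ is locally constant and equals the number of solutions, whatever rule is used on the surfaces. Failure of unique solvability therefore means an open set of data with no solution or with several.

A subspace is called *invariant* if every $A_q$ maps it into itself. A *facet* $e$ is the common $(n-1)$-dimensional face of two locations $e^-$ and $e^+$. Its normal row vector $p_e$ points into $e^+$. Each facet has a jump space $\mathcal J_e$, chosen in one of two ways.

- The *full* jump space is the range of $M_{e^+}-M_{e^-}$. It is used when sensor errors can move the facet.
- The *surface* jump space is the span of $(M_{e^+}-M_{e^-})(x,r,1)$ over all $r$ and all $x$ on the facet's hyperplane. It is used when the facet is fixed.

**Definition 4 (Switching Loop).** Let $\mathcal R_e$ be the smallest invariant subspace containing $\mathcal J_e$. The *facet graph* has an arc $e\to e'$ when $p_{e'}\mathcal R_e\ne0$. For a strongly connected component $\mathcal C$, let $\mathcal R_{\mathcal C}=\sum_{e\in\mathcal C}\mathcal R_e$. Let $\mathcal N_{\mathcal C}$ be the largest invariant subspace annihilated by all $p_e$ with $e\in\mathcal C$. The *loop* of $\mathcal C$ is

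$$Z_{\mathcal C}=\mathcal R_{\mathcal C}/(\mathcal R_{\mathcal C}\cap\mathcal N_{\mathcal C}).$$

It is *mixed* if $A_*$ has eigenvalues on $Z_{\mathcal C}$ both inside and outside the unit circle.

A loop consists of the modes that a group of switches both excites and senses. The last assumption refers to whichever jump spaces are in use.

- **(A3)** Every $A_q$ is invertible on every loop.

**Remark 1 (Assumptions).** If (A2) fails, some data have a continuum of solutions. The decoupling hypothesis of [1] implies (A1) and (A2). Assumption (A3) excludes pure delays inside a loop, but permits the singularity caused by relative degree. For example, consider a plant with relative degree one and a location-invariant output $Cx$. All jump spaces lie in the invariant subspace $\ker C$, where the eigenvalues of $A_q$ are the zeros of the $q$th component model. Then (A3) holds if no component has a zero at the origin.

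## III. The Obstruction to Unique Inversion

This section studies problems with at most one binary decision per time step. Section IV reduces the general problem to these.

**Definition 5 (Elementary Problem).** A *configuration* consists of a horizon, a set $S$ of active times, a facet $e_k$ for each $k\in S$, and a location sequence $\theta$ with $\theta_k=e_k^-$ on $S$. Its *influence graph* has vertex set $S$ and an arc

$$j\to k\quad\text{when}\quad p_{e_k}G^\theta_{kj}\mathcal J_{e_j}\ne0,$$

where $j=k$ is allowed. The *elementary problem* replaces the switching law in (1) as follows. For $k\notin S$ the location is $\theta_k$. For $k\in S$ it is $e_k^\pm$ according to the sign of $s_k=p_{e_k}x_k+v_k$.

For full jump spaces, each $v_k$ is an additional coordinate of the data. For surface jump spaces, $v_k$ is the constant for which $s_k=0$ is the facet's hyperplane. In both cases the jumps $(M_{e_k^+}-M_{e_k^-})(x_k,r_k,1)$ on $\{s_k=0\}$ span $\mathcal J_{e_k}$. This is the only property of the offsets that is used below.

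### A. Cycles of Influence

The first lemma is a polyhedral counterpart of [10, Thm. 5]. Its last step reproves the known fact that the indicator of a pointed cone is not a combination of indicators of cones containing lines; see [11].

**Lemma 1 (Cycles Prevent Unique Solvability).** *Under (A1)–(A2), an elementary problem whose influence graph is a single directed cycle is not uniquely solvable.*

*Proof.* The admissible sequences $\eta$ are obtained from $\theta$ by changing sides at some active times. Let $s_k^\eta(\omega)$ be the value of $s_k$ on the candidate $x^\eta$, and let $\chi_\eta$ be the indicator of consistency. The set

$$W_\eta=\{\omega:\ s_k^\eta(\omega)=0\text{ for all }k\in S\}$$

is an affine subspace of codimension $|S|$.

Suppose $\eta_j\ne\theta_j$, and let $k$ be the successor of $j$ on the cycle. On $W_\eta$, every jump in (3) lies in its jump space. Since $j$ is the only predecessor of $k$,

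$$s_k^\theta=-p_{e_k}G^\theta_{kj}(M_{\eta_j}-M_{\theta_j})(x_j^\eta,r_j,1)\quad\text{on }W_\eta.$$

The jumps on the right span $\mathcal J_{e_j}$, so this function is not identically zero. Hence $W_\eta\ne W_\theta$. These subspaces have equal dimension, so some $\omega^*\in W_\theta$ lies in no other $W_\eta$.

For $\eta\ne\theta$, fewer than $|S|$ of the functions $s_k^\eta$ vanish at $\omega^*$, and only those affect $\chi_\eta$ nearby. There is therefore a direction $d_\eta$, not parallel to $W_\theta$, along which $\chi_\eta$ is constant near $\omega^*$.

Choose a positive combination $\ell$ of the functions $-s_k^\theta$ that is nonconstant along every $d_\eta$. Orient each $d_\eta$ so that $\ell$ increases along it, and take all $d_\eta$ short. Define

$$D=\prod_{\eta\ne\theta}(I-T_\eta),\qquad (T_\eta\chi)(\omega)=\chi(\omega-d_\eta).$$

The factors commute. Near $\omega^*$, the operator $D$ thus annihilates constants and every $\chi_\eta$ with $\eta\ne\theta$.

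Consider the nonempty open set of nearby $\omega$ where $\chi_\theta=1$ and $\ell(\omega)$ is smaller than the increment of $\ell$ along every $d_\eta$. Each nontrivial translate appearing in $D$ has $\ell<0$, and hence $\chi_\theta=0$. So $D\nu=D\chi_\theta=1$ on this set. This is impossible if $\nu=1$ almost everywhere. ∎

### B. Mixed Loops

**Lemma 2 (Inheritance).** *Assume (A1)–(A2), and let $V'\subset V$ be invariant. The matrices induced on $V/V'$ satisfy (A1)–(A2), and their Green's matrices are induced by $G^\theta_{kj}$.*

*Proof.* Invariance under $A_*$ gives $V=(V\cap E^s)\oplus(V\cap E^u)$. By (A2), the map $x\mapsto(x_{k+1}-A_{\theta_k}x_k)_k$ is injective on trajectories with $x_0\in E^u$ and $x_N\in E^s$. It sends $V$-valued trajectories to $V$-valued forcing. Both spaces have dimension $N\dim V$, so it is bijective between them. The same holds for $V'$, and hence for the quotient. ∎

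The next lemma builds two words that reflect influence toward each other. For a fixed, shift-invariant dependence graph, the link between cycles and the direction of computation is classical [12]. Here the graph changes with the switching sequence, which must itself be constructed.

**Lemma 3 (Mixed Loops Produce Cycles).** *Under (A1)–(A3), if some loop is mixed, then some configuration has a single directed cycle as its influence graph.*

*Proof.* Let $Z_{\mathcal C}$ be mixed, and use only facets in $\mathcal C$. By Lemma 2, influence between them can be computed in $Z=Z_{\mathcal C}$, which is now taken as the state space. All $A_q$ are then invertible, $E^s$ and $E^u$ are nonzero, and $\sum_e\mathcal R_e=Z$. For each $z\ne0$, some word and facet satisfy $p_eA_\alpha z\ne0$. Invariant subspaces are also invariant under each $A_q^{-1}$.

Define the invariant subspace

$$\mathcal K=\{z:\ A_\alpha z\in E^s\text{ for all words }\alpha\}.$$

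Call a facet *reflecting* if $\mathcal J_e\not\subset\mathcal K$. Reflecting facets exist because $\mathcal K\neq Z$.

The *response* to an impulse $z$ at time $j$ is $y_k=G_{kj}^\theta z$. If $z\in\mathcal K$, the response is zero up to time $j$ and evolves freely from $y_{j+1}=z$. This holds for every $\theta$, because that trajectory meets both boundary conditions.

*Step 1: one segment.* Given $z\ne0$, choose $\alpha_0$ and $e_1$ with $p_{e_1}A_{\alpha_0}z\ne0$. Take a shortest path $e_1\to\dots\to e_m$ in $\mathcal C$ to a reflecting facet. For $i<m$, we have $\mathcal J_{e_i}\subset\mathcal K$, and some word $\alpha_i$ satisfies $p_{e_{i+1}}A_{\alpha_i}\mathcal J_{e_i}\ne0$. Form the segment

$$\alpha_0,\ e_1,\ \alpha_1,\ e_2,\ \dots,\ \alpha_{m-1},\ e_m,$$

where each $e_i$ denotes one active time with that facet. In any configuration containing this segment, its consecutive active times are joined by arcs. A free trajectory entering the segment at $z$ is *detected*, meaning that $p_{e_1}$ is nonzero on it at the first active time.

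*Step 2: detecting every trajectory.* Concatenate segments inductively. The initial states whose free trajectories are not yet detected form a subspace. If it is nonzero, propagate a nonzero member to the end of the current word and append a segment for the resulting nonzero vector. The dimension of the subspace drops. After at most $\dim Z$ segments, every nonzero free trajectory is detected by some segment.

*Step 3: forcing reflection.* For each segment, choose an impulse outside $\mathcal K$ from the jump space of its last facet. Propagate these impulses freely to the end of the current word, obtaining $z_1,\dots,z_h\notin\mathcal K$. There is a word $\alpha$ with

$$A_\alpha z_i\notin E^s\quad\text{for all }i. \tag{4}$$

To prove this, suppose $\alpha$ works for all $i<i_0$. An intersection of subspaces is a finite intersection. There is therefore a finite set $\mathcal W$ of words such that every $z\notin\mathcal K$ has $A_{\alpha'}z\notin E^s$ for some $\alpha'\in\mathcal W$.

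For $i<i_0$, the direction of $A_*^tA_\alpha z_i$ approaches $E^u$ as $t\to\infty$. By (A2) and compactness of the unit sphere of $E^u$, a sufficiently large $t$ gives

$$A_{\alpha'}A_*^tA_\alpha z_i\notin E^s\qquad(i<i_0,\ \alpha'\in\mathcal W).$$

Since $A_*^tA_\alpha z_{i_0}\notin\mathcal K$, some $\alpha'\in\mathcal W$ also works for $i_0$. Induction proves (4).

Append this word, and call the result $R$. Place $R$ at the end of any configuration. The response to each chosen impulse is nonzero at all times up to that of the impulse. Otherwise invertibility would make it zero at all those times, and its terminal state would be $A_\alpha z_i\notin E^s$.

Thus every nonzero free trajectory entering $R$ is detected at an active time, from which a path in the influence graph leads to an active time that can send a nonzero response back out of $R$.

*Step 4: closing the cycle.* Reversing time exchanges $E^s$ and $E^u$ and replaces

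$$A_q\ \text{ by }A_q^{-1},\qquad p_e\ \text{ by }p_eA_{e^-}^{-1},\qquad \mathcal J_e\ \text{ by }A_{e^-}^{-1}\mathcal J_e.$$

This preserves (A1)–(A2), the invariant subspaces, each $\mathcal R_e$, and which normals annihilate each invariant subspace. It also preserves influence between distinct times. Steps 1–3 therefore give a word $L$ with the mirror-image property when placed at the start of a configuration.

Consider the configuration $LR$. A response sent out of $R$ is a nonzero free trajectory on $L$. It gives an arc into $L$, followed by a path to a time that sends a nonzero response into $R$. Repeating gives an infinite walk in a finite graph, so there is a cycle. A shortest cycle has no other arcs among its vertices. Keep those vertices active, deactivate the rest, and leave $\theta$ unchanged. ∎

## IV. Structure of Uniquely Invertible PWA Systems

### A. Cascades

**Definition 6 (Cascade).** System (1) is a *cascade* if there are linear coordinates $x=(x^1,\dots,x^K)$ in which all $A_q$ are block lower triangular, block row $i$ of $M_{q(y)}$ depends only on $y^1,\dots,y^i$, and each block is of one of the following types.

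- *Forward:* its diagonal block of $A_*$ has all eigenvalues inside the unit circle.
- *Backward:* its diagonal block of $A_*$ has all eigenvalues outside the unit circle.
- *Driven:* its block row of $M_{q(y)}$ does not depend on $y^i$.

A *generalized cascade* may also contain *continuous* blocks. Their right-hand side does not jump across any facet whose normal involves $x^i$.

A backward block is *reversible* if, for all sensor errors and almost all $(x^1,\dots,x^{i-1},r)$, its one-step map from $x_k^i$ to $x_{k+1}^i$ takes almost every value exactly once.

The two cases of [1] are a forward block followed by a driven block, and a backward block followed by a driven block.

**Lemma 4 (Cascade Form).** *Assume (A1). With full jump spaces, the system is a cascade if and only if no loop is mixed. With surface jump spaces, it is a generalized cascade if no loop is mixed.*

*Proof.* Order the components $\mathcal C_1,\dots,\mathcal C_m$ so that no arc leads to an earlier one. Put

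$$V_l=\sum_{j\ge l}\mathcal R_{\mathcal C_j},\qquad V_l'=V_l\cap\mathcal N_{\mathcal C_l},\qquad V_0'=\mathbb R^n.$$

The normals of $\mathcal C_1,\dots,\mathcal C_l$ annihilate $V_{l+1}$. This gives a chain of invariant subspaces

$$V_0'\supset V_1\supset V_1'\supset V_2\supset\dots\supset V_m'\supset V_{m+1}=0,\qquad V_l/V_l'\cong Z_{\mathcal C_l}.$$

Take the nonzero successive quotients as blocks.

For each $V$ in the chain, every facet has $p_eV=0$ or $\mathcal J_e\subset V$. If $p_eV\ne0$, then the whole range of $M_{e^+}-M_{e^-}$ lies in $V$. For surface jump spaces this holds because every $x$ is a point of the hyperplane plus an element of $V$.

A generic segment parallel to $V$ changes location only through facets with $p_eV\ne0$. Hence $M_{q(y)}$ modulo $V$ depends only on $y$ modulo $V$, which is the required triangular dependence.

If no loop is mixed, each block $V_l/V_l'$ is forward or backward. For a block $V_l'/V_{l+1}$, every facet with $p_eV_l'\ne0$ belongs to a component after $\mathcal C_l$, so $\mathcal J_e\subset V_{l+1}$. This block is driven for full jump spaces and continuous for surface jump spaces.

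Conversely, consider a cascade with full jump spaces. Let $i(e)$ be the last block involved in $p_e$, and let $j(e)$ be the first block row that changes across $e$. Definition 6 gives $i(e)\le j(e)$, with strict inequality if block $j(e)$ is driven. An arc $e\to e'$ requires $j(e)\le i(e')$. On a component containing an arc, both indices therefore equal the index of one forward or backward block. The loop is a subquotient of that block and is not mixed. A component containing no arc has a zero loop. ∎

### B. Inversion Under Sensor Errors

**Lemma 5 (Continuation).** *Assume (A1)–(A2) and fix $N$. If the problem is uniquely solvable for a set of sensor errors of positive measure, then it is uniquely solvable for all sensor errors.*

*Proof.* Fix $\omega_0$ and substitute $y_k=\gamma x_k+b_k$ for $k<N$. Then

$$\int\nu(\omega)e^{-|\omega-\omega_0|^2}d\omega=\sum_\theta\frac{|\det\Lambda_\theta|}{\gamma^{nN}}\int e^{-|\Lambda_\theta((y-b)/\gamma,\,x_N,\,r)-\omega_0|^2}\,dy\,dx_N\,dr, \tag{5}$$

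where $y_k$ ranges over $Q_{\theta_k}$. The domains of integration do not depend on $(\gamma,b)$. Each exponent is polynomial in $(1/\gamma,b)$, and its quadratic part in the integration variables is negative definite. The real part of that form stays negative definite for nearby complex parameters. Hence (5) is real analytic on the connected set $\gamma>0$, $b\in\mathbb R^{nN}$.

It equals $\int e^{-|\omega|^2}d\omega$ on a set of positive measure, and so everywhere. Since $\omega_0$ is arbitrary, the bounded function $\nu-1$ has zero Gaussian convolution. It therefore vanishes almost everywhere. ∎

**Theorem 1 (Cascade Theorem).** *Assume (A1)–(A3) with full jump spaces. The following are equivalent.*

1. *For every $N$, the problem is uniquely solvable for all sensor errors in some neighborhood of the nominal values.*
2. *For every $N$, the problem is uniquely solvable for all sensor errors.*
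3. *The system is a cascade whose backward blocks are reversible.*

*If these hold, the backward blocks of every cascade representation are reversible. If they fail, there is a horizon at which almost every sensor error leaves an open set of data with no solution or with several.*

*Proof.* Lemma 5 gives the equivalence of 1) and 2), and the last assertion.

*Statement 2) implies a cascade.* Fix a configuration. For $k\notin S$, choose $z_k\in Q_{\theta_k}$ and set $b_k=z_k$. For $k\in S$, choose $z_k$ in the relative interior of $e_k$, choose $a_k$ with $p_{e_k}a_k=1$, and set $b_k=z_k+\gamma v_ka_k$.

For fixed data there are finitely many candidates, and none depends on $\gamma$. As $\gamma\to0$, all their sensed states tend to $z_k$. For small $\gamma$, the location is thus $\theta_k$ at inactive times, and is decided by the sign of $p_{e_k}x_k+v_k$ at active times. The count $\nu$ eventually equals that of the elementary problem.

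Letting $\gamma\to0$ along a sequence and applying Fubini's theorem in $v$ shows that every elementary problem is uniquely solvable. By Lemmas 1 and 3, no loop is mixed. Lemma 4 gives a cascade.

*Block-by-block solution.* Consider any cascade representation. Each subspace $U_i=\{x^1=\dots=x^i=0\}$ is invariant and splits along $E^s\oplus E^u$. A block triangular change of coordinates therefore makes (2) separate by blocks, without affecting Definition 6.

Let $\mathcal P_i$ be the problem formed by the first $i$ blocks. By Lemma 2, its map from trajectories to data has finitely many invertible affine pieces. Images and preimages of null sets are consequently null. Fubini's theorem gives the following principle.

> (∗) Suppose $\mathcal P_{i-1}$ is uniquely solvable. Then $\mathcal P_i$ is uniquely solvable if and only if block $i$ has exactly one solution for almost every trajectory of the earlier blocks and almost every $(r,\xi^i,w^i)$.

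*Statement 3) implies 2).* A forward block has a prescribed initial state and no terminal condition. A backward block has terminal state zero and no initial condition, and reversibility determines each predecessor. A driven block is a linear problem with known coefficients, which is nonsingular by Lemma 2. Induction with (∗) gives 2).

*Statement 2) implies reversibility.* Fix $i$ and the sensor errors. Choose $d\in U_i$ such that $p_ed\ne0$ whenever $p_eU_i\ne0$. For $y$ off the hyperplanes, $q(y+td)$ is constant for large $t$. Call this location $q_\infty(y)$. It depends only on $y$ modulo $U_i$, and it has the same first $i$ block rows as $q(y)$.

Replacing $b_k$ by $b_k+td$ and letting $t\to\infty$ through the integers shows that the problem with switching law $q_\infty$ is uniquely solvable. Under that law, a solution of $\mathcal P_i$ fixes the whole location sequence. By (A2) and Lemma 2, it extends to exactly one full solution. Thus every $\mathcal P_i$ is uniquely solvable.

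For a backward block, (∗) with $N=1$ is precisely reversibility. ∎

The implication from 3) to 2) does not use (A3).

Uniqueness can be dropped from the necessity statement if the sensor may also reverse its polarity. This parallels the equivalence of existence and uniqueness under arbitrary interventions in [13].

**Corollary 1.1 (Existence Alone).** *Assume (A1)–(A3) with full jump spaces, and allow time-varying nonzero gains $\gamma_k$ of either sign. Suppose that for every horizon and all such sensor errors, almost all data admit at least one solution. Then the system is a cascade.*

*Proof.* In the first part of the preceding proof, use the sensed state $z_k\pm\gamma(x_k+v_ka_k)$ at active times. This gives $2^{|S|}$ versions of the elementary problem, each with at least one solution almost everywhere. For almost all data, each of the $2^{|S|}$ candidates is consistent in exactly one version. Every version therefore has exactly one solution, and Lemmas 1, 3, and 4 apply. ∎

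### C. Inversion With Fixed Switching Surfaces

Moving the surfaces of a continuous PWA system generally makes it discontinuous. This is why Theorem 1 has no continuous blocks. In the following two settings, they are the only additional block type needed when the surfaces are fixed.

**Theorem 2 (Fixed Switching Surfaces).** *Let $\gamma=1$ and $b=0$, and assume (A1)–(A3) with surface jump spaces. Suppose that one of the following holds.*

- *(a) There is one hyperplane, and the problem is uniquely solvable for every $N$.*
- *(b) The offsets are $F_q=F_q^0+\varepsilon F_q^1$, the system is continuous at $\varepsilon=0$, and for every $N$ the problem is uniquely solvable for all $\varepsilon$ in some open interval.*

*Then no loop is mixed, and the system is a generalized cascade. In (b), the loops and the conclusion refer to any $\varepsilon\ne0$.*

*Proof.* By Lemmas 1, 3, and 4, it suffices to obtain a uniquely solvable elementary problem for each configuration.

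*(a)* The original problem is the elementary problem with all times active. It is enough to show that fixing the location at one active time $k$ preserves unique solvability. By symmetry, fix it on the side $s_k>0$.

Let $\eta$ and $\eta'$ be admissible sequences that differ only at $k$, with $\eta$ on the positive side. The inequalities $s_k^\eta>0$ and $s_k^{\eta'}<0$ cannot hold together. Indeed, by (3), $x^\eta-x^{\eta'}$ depends only on $(x_k^\eta,r_k)$. One could hold this pair fixed and move every other active $x_j^\eta$ far into its half-space. Both sequences would then be consistent on an open set of data.

The two inequalities thus define disjoint, nonempty open half-spaces. It follows that $s_k^{\eta'}=\lambda s_k^\eta+c$ for some constants $\lambda>0$ and $c$.

Choose $a$ with $p_ea=1$. Let $d$ be the change in data that adds $a$ to $x_k^\eta$ and leaves the other states and $r$ unchanged. This $d$ is the same for all $\eta$ on the positive side at $k$. Along $\omega+td$, every candidate has $s_k\to+\infty$. Candidates on the positive side keep all their other switching values. For large $t$, $\nu(\omega+td)$ therefore equals the count at $\omega$ with time $k$ fixed. That count is one almost everywhere.

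*(b)* The parameter $\varepsilon$ only translates each $\Lambda_\theta$, so (5) is analytic in $\varepsilon$. Unique solvability extends to all $\varepsilon$, including zero.

At $\varepsilon=0$, the pieces form a continuous map $\Lambda^0$. Adjacent pieces have determinants of the same sign, since otherwise their images would overlap in an open set. A continuous PWA map of $\mathbb R^d$ to itself whose pieces have determinants of one nonzero sign is open [14, Sec. 2.3]. Hence $\Lambda^0$ is injective: disjoint neighborhoods of two points with the same image would have overlapping open images.

Choose $z_k$ as in Theorem 1, and put $\omega_0=\Lambda^0(z)$ with $z_N=0$ and $r=0$. Use the data $\omega_0+\varepsilon\omega$ and let $\varepsilon\downarrow0$ along a sequence. If $\eta$ is consistent for arbitrarily small $\varepsilon$, its candidate tends to a preimage of $\omega_0$ under $\Lambda^0$, which must be $z$. Thus $\eta$ is admissible for the configuration.

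For such $\eta$, continuity gives $x^\eta=z+\varepsilon\tilde x^\eta$. Here $\tilde x^\eta$ is the candidate for the matrices $[A_q,B_q,F_q^1]$ and data $\omega$. For small $\varepsilon$, consistency is decided by the signs of $p_{e_k}\tilde x_k^\eta$. The elementary problem with these matrices and $v_k=0$ is therefore uniquely solvable. By continuity at $\varepsilon=0$, its jump on $\{p_e\tilde x=0\}$ is $F^1_{e^+}-F^1_{e^-}$, which spans the original surface jump space. Lemma 1 applies to this problem. ∎

Part (a) involves no perturbation of the model. It says that a uniquely invertible two-location system satisfying (A1)–(A3) has only three options. The jump never reaches the switching variable, reaches it through stable modes only, or reaches it through unstable modes only.

### D. Practical Considerations

Given the locations and facets, the loops are found by invariant subspace iterations of at most $n$ steps and one search for strongly connected components. The eigenvalues of $A_*$ on each loop then decide whether a cascade exists, and Lemma 4 constructs it. Reversibility concerns a single time step. No search over horizons is needed once (A2) is known.

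When Theorem 1 applies, the solution is computed block by block, with at most $n$ blocks. A forward block is simulated. A backward block is propagated by testing each location at each step, as in [1]. A driven block is a banded linear system. For a fixed model this takes $O(N)$ arithmetic operations, although the number of switching sequences is exponential in $N$.

The theorems concern solvability, and do not assert a bound on the solution. Such a bound follows whenever $\sum_j\|G^\theta_{kj}\|$ is bounded uniformly in $N$, $\theta$, and $k$, as it is for decoupled modes that are uniformly stable in their respective time directions. With $\xi=0$, bounded $r$ and $w$ then give states bounded independently of $N$.

## V. Validation: Exact Examples

### A. One Relay

Let $\delta_k$ be the indicator of $px_k>0$, and consider

$$x_{k+1}=Ax_k+f\delta_k+w_k,\qquad A=\operatorname{diag}(\tfrac12,2,-2),\quad p=[1,1,1],\quad f=[f_s,f_u,f_u]^T.$$

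Assumptions (A1)–(A3) hold. Switching depends on both groups of modes, so the theorems of [1] do not apply for any $f$.

If $f_u=0$, the system is a driven block followed by a forward block. If $f_s=0$, it is a driven block followed by a backward block, which is reversible because $pA^{-1}f=0$. Both cases are uniquely solvable.

If $f_sf_u\ne0$, the loop is mixed. Theorem 2 rules out unique solvability for all horizons, however small the jump. For $N=2$, direct calculation gives

$$px_0=c_0-\tfrac12f_u\delta_1,\qquad px_1=c_1+f_s\delta_0,$$

where $c_0$ and $c_1$ are set freely by the data. Take $f_u=1$ and $0<c_0<\frac12$, so that $\delta_0=1-\delta_1$.

- If $f_s=1$ and $-1<c_1<0$, then $\delta_1=\delta_0$, and there is no solution.
- If $f_s=-1$ and $0<c_1<1$, then $\delta_1=1-\delta_0$, and there are two.

### B. A Delay Inside a Loop

Let $T$ be the $3\times3$ cyclic permutation matrix and let $g=[1,0,0]^T$. Consider

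$$x^1_{k+1}=\delta_k^2+w_k^1,\qquad x^2_{k+1}=2Tx_k^2+g\delta_k^1+w_k^2,$$

where $\delta_k^1$ and $\delta_k^2$ indicate $x_k^1>0$ and $g^Tx_k^2>0$. Assumptions (A1)–(A2) hold. There is one loop, equal to the whole state space. It has the eigenvalue $0$ and three eigenvalues of modulus $2$. By Lemma 4, the system is not a cascade.

However, $g^TT^{-1}g=g^TT^{-2}g=0$. Hence $\delta_k^2$ depends only on the data and on $\delta_j^1$ for $j\ge k+2$. In turn, $\delta_j^1$ depends only on the data and on $\delta_{j-1}^2$. Backward induction gives unique solvability for all sensor errors. Assumption (A3) therefore cannot be removed from Theorem 1.

## VI. Conclusion

This article has characterized the explicit, time-invariant PWA inverses satisfying (A1)–(A3) whose finite-horizon stable inversion problem is uniquely solvable under additive forcing and small sensor errors. They are the cascades with reversible backward blocks. A common decoupling transform is unnecessary, and switching may depend on stable and unstable modes together. What must be absent is a loop from switching back to switching that contains both.

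Several questions remain open. For fixed surfaces, general partitions with state-dependent jumps are not covered by Theorem 2. The necessity proofs use forcing in every state equation, so they do not settle the case in which only the reference varies. Loops containing delays require a wider class of algorithms, as Section V-B shows. Finally, mixed loops may admit several solutions, and it would be useful to know when at least one always exists for a sensor of fixed polarity.
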